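# Global Optimization of Burgers Tracking Problems by a Randomized SQP Method: Complexity Bounds and NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The complexity of finding global minimizers is studied for tracking problems governed by the viscous Burgers equation, with homogeneous Dirichlet conditions, distributed control and a target of bounded variation. The decisive quantity is an explicit number $\kappa$, essentially the variation of the target divided by the product of viscosity and control cost. On any finite-dimensional control space, a randomized SQP method finds an $\varepsilon$-global minimizer with $(C/\varepsilon)^{10\kappa}$ runs, each consisting of polynomially many exact linear solves. No smallness or second-order condition is needed, and the bound is independent of the initial state, the forcing and the dimension of the control space. Conversely, the problem is NP-hard even for fixed viscosity and target, and it can have $2^{\kappa/48}$ local minimizers. Under the randomized exponential time hypothesis it cannot be solved to inverse polynomial accuracy in time $2^{o(\kappa)}$ times a polynomial.

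**Keywords:** Global optimization, SQP methods, local norms, computational complexity, Burgers' equation

**MSC (2020):** 49M15, 90C26, 90C55, 90C60

## 1 Introduction

Let $\Omega=(0,1)$ and $Q=(0,T)\times\Omega$. We look for global solutions of

$$
\begin{gathered}
\text{minimize } J(y,u)=\frac12\int_Q|y-z|^2\,dxdt+\frac\alpha2\|u\|^2\quad\text{subject to}\\
y_t-\nu y_{xx}+yy_x=f+Bu,\qquad y(\cdot,0)=y(\cdot,1)=0,\qquad y(0,\cdot)=y_0 .
\end{gathered}\tag{P}
$$

Burgers control is a standard test for sequential quadratic programming (SQP) in function spaces. Local convergence was proved by Tröltzsch and Volkwein [15]. Volkwein and Weiser [18] developed an affine invariant theory, based on norms that vary continuously with the iterate, and applied it to a boundary control variant of (P). These results need a starting point near a solution and a second-order sufficient condition, which is available for small residuals [17]. They leave open whether the computed point is globally optimal, and how much work a global solution requires.

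Partial answers are known. Trélat, Zeng and Zhang [14] obtain strict convexity on small balls, and uniqueness, for Burgers problems with small data. For semilinear equations, Ahmad Ali, Deckelnick and Hinze [1] certify global optimality when the adjoint state is small, while Pighin [12] shows that minimizers need not be unique. Houska and Chachuat [6] bound the cost of complete search in Hilbert spaces in terms of Lipschitz and regularity constants of the cost. For (P), the usual Gronwall estimates of such constants grow exponentially with $1/\nu$ and the size of the data.

We give upper and lower bounds for the nonconvex problem. Let $v(t)$ be half the total variation of $z(t,\cdot)$, extended by zero, and let $b$ be the norm of $B$ as a map into $L^1(\Omega)$. We set

$$
\kappa=\max\Big\{1,\ \frac{b^2}{8\nu\alpha}\int_0^T t\,v(t)\,dt\Big\}.\tag{1.1}
$$

- On every finite-dimensional control space, $\lceil(C/\varepsilon)^{10\kappa}\rceil$ runs of a randomized SQP method produce an $\varepsilon$-global minimizer with probability at least $1/2$ (Theorem 5.2). The constant $C$ and the number of linear solves per run are explicit and polynomial in $1/\nu$ and $1/\alpha$. They do not depend on $y_0$, $f$ or the control space.
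- Solving (P) globally is NP-hard, already for one fixed viscosity, one fixed target and a scalar control (Theorem 6.2). On the hard instances the upper bound is $2^{O(\kappa\log\kappa)}$ linear solves, whereas running time $2^{o(\kappa)}$ would contradict the randomized exponential time hypothesis.

Robin boundary control, as used in the experiments of [18], is not covered.

The upper bound rests on writing the reduced cost as a difference of convex functions, where the Hessian of the subtracted function has *trace* at most $\kappa\alpha$. The splitting comes from the Cole–Hopf transformation [5]. Related convexity mechanisms appear in Brenier's dual formulation of fluid equations [2] and in convex-monotone control systems [13]. Our outer iteration is a randomly perturbed version of the DC algorithm of Pham Dinh and Le Thi [11]. Global methods whose cost is exponential in the rank of the concave part are classical [16], and traces are used to bound the dimension of attractors [3]. Lemma 5.1 shows that the trace can replace the rank in global optimization, even if the directions of negative curvature change from point to point.

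Section 2 fixes the setting, and section 3 derives the splitting. In section 4 the convex subproblems are solved by SQP steps, which we analyze with local norms in the spirit of [18]. The global method is studied in section 5, and section 6 contains the lower bounds.

## 2 The optimal control problem

**Assumption 1.**

a) *$\nu,\alpha,T>0$, $y_0\in L^2(\Omega)$ and $f\in L^2(Q)$.*

b) *$U_0$ is a separable Hilbert space and $B:U_0\to L^2(\Omega)$ is linear, bounded and nonzero. The controls range over a closed subspace $U$ of $L^2(0,T;U_0)$.*

c) *$z\in L^2(Q)$ and $\bar v=\int_0^Tv(t)\,dt<\infty$.*

This assumption holds throughout. Let $\mu_t=\mu_t^+-\mu_t^-$ be the spatial derivative of the zero extension of $z(t,\cdot)$. Both $\mu_t^+$ and $\mu_t^-$ are measures on $[0,1]$ of mass $v(t)$. Besides $\kappa$ we use the constants

$$
\bar\kappa=\max\Big\{1,\frac{b^2T(1+\bar v)}{8\nu\alpha}\Big\},\qquad R=\frac{b\sqrt T\,(1+\bar v)}{\alpha}.\tag{2.1}
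$$

Let $W(0,T)=L^2(0,T;H_0^1)\cap H^1(0,T;H^{-1})$, and let $W_0$ consist of its elements that vanish at $t=0$. We write $H^{2,1}=L^2(0,T;H^2)\cap H^1(0,T;L^2)$, which is a subalgebra of $C(\bar Q)$. The embedding $W(0,T)\subset L^4(Q)$ is compact. For $y\in W(0,T)$ put

$$
A_y\eta=\eta_t-\nu\eta_{xx}+(y\eta)_x,\qquad \mathcal L_y\psi=\psi_t-\nu\psi_{xx}+y\psi_x .
$$

Since $y\in L^2(0,T;L^\infty)$, standard linear parabolic theory applies. The operator $A_y:W_0\to L^2(0,T;H^{-1})$ is an isomorphism. For $r\in L^2(Q)$ the equation $\mathcal L_y\psi=r$, with zero initial and Neumann data, has a unique solution $\psi=P_yr\in H^{2,1}$. By the maximum principle, $r\ge0$ implies $P_yr\ge0$. Differentiation in $x$ gives

$$
(P_yr)_x\in W_0,\qquad A_y(P_yr)_x=r_x.\tag{2.2}
$$

Let $G$ and $\phi^0$ be spatial primitives of $f$ and $y_0$. We define

$$
\beta(x)=\tfrac12B^\star\operatorname{sign}(x-\cdot),\qquad H_u(t,x)=\langle\beta(x),u(t)\rangle_{U_0}.
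$$

Then $\partial_xH_u=Bu$ and $\|\beta(x)\|\le b/2$.

**Lemma 2.1.** *The state equation has a unique solution $y(u)\in W(0,T)$, which depends smoothly on $u$. We have $y(u)=\partial_x\phi_u$, where $\phi_u\in H^{2,1}$ solves*

$$
\phi_t-\nu\phi_{xx}+\tfrac12\phi_x^2=G+H_u,\qquad\phi(0,\cdot)=\phi^0\tag{2.3}
$$

*with zero Neumann data. For each $(t,x)$ the function $u\mapsto-\phi_u(t,x)$ is smooth, convex and weakly sequentially continuous. Its gradient has norm at most $b\sqrt t/2$, and its Hessian has trace at most $b^2t/(8\nu)$.*

*Proof.* Let $w\in H^{2,1}$ solve $w_t=\nu w_{xx}-(G+H_u)w/(2\nu)$ with zero Neumann data and initial value $e^{-\phi^0/(2\nu)}$. Let $X$ be reflected Brownian motion with generator $\nu\partial_x^2$, run backward in time from $X_t=x$. The Feynman–Kac formula reads

$$
w(t,x)=\mathbb E\exp\Big(-\frac1{2\nu}\Big(\phi^0(X_0)+\int_0^tG(s,X_s)\,ds+\langle\xi,u\rangle\Big)\Big),
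$$

where $\xi$ is the projection onto $U$ of $s\mapsto1_{(0,t)}(s)\beta(X_s)$. In particular, $w$ is bounded away from zero. Hence $\phi_u=-2\nu\log w$ belongs to $H^{2,1}$ and solves (2.3), and its spatial derivative solves the state equation.

The difference of two states $y_1,y_2$ lies in the kernel of $A_{(y_1+y_2)/2}$, which gives uniqueness. Smoothness follows from the implicit function theorem.

Finally, $\|\xi\|\le b\sqrt t/2$. Under the probability measure proportional to the above integrand, $2\nu\log w$ has gradient $-\mathbb E\xi$ and Hessian $\operatorname{Cov}(\xi)/(2\nu)$. This proves convexity and both bounds. Weak continuity follows by dominated convergence. □

We write $\hat J(u)=J(y(u),u)$, and likewise for other cost functionals. By the proof above, evaluating $y(u)$ takes one linear parabolic solve.

## 3 Splitting of the cost functional

Define

$$
\rho(t)=1+\int_t^Tv(s)\,ds,\qquad\zeta(t,x)=x\,v(t)-\mu_t^+([0,x]),
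$$

and the two quadratic functionals

$$
J^-(y,u)=\int_Q(\rho-1)\big(\tfrac12y^2-H_u\big)-\zeta y\,dxdt,\qquad J^+=J+J^-.
$$

Thus $J^+$ is again of tracking type, with the weight $\rho$. We also need the positive functional

$$
\ell(\psi)=\int_\Omega\psi(T,x)\,dx+\int_0^T\!\!\int\psi(t,\cdot)\,d\mu_t^-\,dt,\qquad\psi\in C(\bar Q).
$$

**Proposition 3.1.** *Up to additive constants,*

$$
\hat J^-(u)=-\int_0^T\!\!\int\phi_u\,d\mu_t^+dt,\qquad
\hat J^+(u)=\frac\alpha2\|u\|^2+\int_QH_u-\ell(\phi_u).\tag{3.1}
$$

*Consequently $\hat J^-$ is convex, and for all $u,u'\in U$*

$$
\operatorname{tr}\nabla^2\hat J^-(u)\le\kappa\alpha,\qquad\alpha I\le\nabla^2\hat J^+(u)\le(1+\bar\kappa)\alpha I,\tag{3.2}
$$

$$
\|\nabla\hat J^+(u)-\alpha u-\nabla\hat J^-(u')\|\le\alpha R.\tag{3.3}
$$

*Proof.* Let $y=y(u)$ and $\bar\phi(t)=\int_\Omega\phi_u\,dx$. Integration of (2.3) gives

$$
\bar\phi'=\int_\Omega\big(G+H_u-\tfrac12y^2\big)\,dx .
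$$

The zero extension of $\zeta(t,\cdot)$ has derivative $v(t)1_\Omega\,dx-\mu_t^+$. Therefore

$$
\int_\Omega zy\,dx=-\int\phi_u\,d\mu_t,\qquad\int_\Omega\zeta y\,dx=-v\bar\phi+\int\phi_u\,d\mu_t^+ .
$$

Up to constants, the first term of $J^-$ equals $-\int(\rho-1)\bar\phi'\,dt=-\int v\bar\phi\,dt$. This proves the formula for $\hat J^-$. In the same way, up to a constant,

$$
\hat J(u)=\frac\alpha2\|u\|^2+\int_QH_u-\bar\phi(T)+\int_0^T\!\!\int\phi_u\,d\mu_t\,dt,
$$

and addition yields the formula for $\hat J^+$. The bounds follow from Lemma 2.1, because $\ell$ has mass $1+\bar v$ and the gradient of $\int_QH_u$ has norm at most $b\sqrt T/2$. □

**Remark 3.2.** The function $\hat J$ is coercive and weakly sequentially lower semicontinuous, so (P) has a global solution. By (3.3), all stationary points satisfy $\|u\|\le R$. By (3.2), a subspace on which $\nabla^2\hat J(u)$ is negative semidefinite has dimension at most $\kappa$. If the second entry of the maximum in (1.1) is less than one, then $\hat J$ is strongly convex. ♢

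## 4 The SQP method for the convex subproblems

For $u'\in U$ let $p=\nabla\hat J^-(u')$, and let $\mathcal T(u')$ be the unique minimizer of $\hat J^+-\langle p,\cdot\rangle$. The fixed points of $\mathcal T$ are the stationary points of $\hat J$. In this section we compute $\mathcal T(u')$.

Consider the Lagrangian

$$
J^+(y,u)-\langle p,u\rangle+\langle y_t-\nu y_{xx}+yy_x-f-Bu,\lambda\rangle
$$

at points $Z=(y,u,\lambda)\in W(0,T)\times U\times L^2(0,T;H_0^1)$ with $y(0)=y_0$. Its derivative $F$ is a quadratic map. Put $m=\rho-\lambda_x$. For $\Delta=(\eta,h,\chi)$ with $\eta\in W_0$, the system $F'(Z)\Delta=(a,g,e)$ reads

$$
\begin{aligned}
\int_Qm\eta\xi+\langle A_y\xi,\chi\rangle&=a(\xi)&&\text{for all }\xi\in W_0,\\
\alpha\langle h,h'\rangle-\langle Bh',\chi\rangle&=\langle g,h'\rangle&&\text{for all }h'\in U,\\
A_y\eta-Bh&=e.
\end{aligned}\tag{4.1}
$$

We call $Z$ *consistent* if $y=y(u)$ and $\lambda$ solves the adjoint equation

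$$
\int_Q(\rho y-z-\zeta)\xi+\langle A_y\xi,\lambda\rangle=0\quad\text{for all }\xi\in W_0 .
$$

Testing this equation with $\xi=\psi_x$, where $\psi=P_yr$, and using (2.2), we obtain

$$
\int_Qmr=\int_Q\rho(\psi_t-\nu\psi_{xx})+(z+\zeta)\psi_x=\ell(P_yr).\tag{4.2}
$$

Thus $m\ge0$ at consistent points, and we can work without an augmentation term.

### 4.1 Local norms

Let $\omega^2=8\bar\kappa^2/(\alpha R^2)$. By (2.1), $\omega^2\alpha\ge b^2T/(8\nu^2)$. For $r\in L^2(Q)$ and $\Delta=(\eta,h,\chi)$ we define

$$
N_y(r)=\max\big\{\nu^{-1}\|P_y|r|\|_\infty,\ \omega^2\ell(P_y|r|)\big\},\qquad|\eta|_y=N_y(\eta^2)^{1/2},
$$

$$
|\chi|_y^*=\omega^2\sup_{N_y(r)\le1}\int_Q\chi_xr,\qquad
\|\Delta\|_y=\max\big\{|\eta|_y,\ \omega\sqrt\alpha\,\|h\|,\ |\chi|_y^*\big\}.
$$

The value $|\chi|_y^*=\infty$ is allowed. By (4.2), the second part of $|\eta|_y$ is induced by the Hessian of the Lagrangian, like the first invariant norm of [18]. The first part is an analogue of the BMO norm of a martingale, whose stability under a change of drift is classical [9]. Part c) of the next lemma plays the role of the $\gamma$-continuity in [18].

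**Lemma 4.1.** *Let $y\in W(0,T)$, $\eta,\xi\in W_0$, $r\in L^2(Q)$ and $h\in U$.*

a) *$N_y(\eta\xi)\le|\eta|_y|\xi|_y$.*

b) *$|(P_yr)_x|_y\le N_y(r)$.*

c) *If $\epsilon=|\eta|_y<1$, then*

$$
|N_{y+\eta}(r)-N_y(r)|\le\frac{\epsilon}{1-\epsilon}N_y(r),\qquad|(P_{y+\eta}r)_x|_y\le\frac{N_y(r)}{1-\epsilon}.
$$

*If $\epsilon\le1/4$, then $\|\cdot\|_y\le\frac43\|\cdot\|_{y+\eta}$.*

d) *Let $\eta_h=A_y^{-1}Bh$ and $q(h)=\alpha\|h\|^2+\ell(P_y\eta_h^2)$. Then $|\eta_h|_y^2\le\omega^2q(h)$.*

*Proof.* a) Use $2|\eta\xi|\le s\eta^2+\xi^2/s$ and minimize over $s>0$.

b) For $\theta=P_yr$ we have $\mathcal L_y\theta^2=2\theta r-2\nu\theta_x^2$ and $\|\theta\|_\infty\le\nu N_y(r)$. Hence

$$
\nu P_y\theta_x^2=P_y(\theta r)-\tfrac12\theta^2\le\nu N_y(r)\,P_y|r| ,
$$

and so $N_y(\theta_x^2)\le N_y(r)^2$.

c) Define $\tilde r$ by $P_y\tilde r=P_{y+\eta}r$, so that $r-\tilde r=\eta(P_y\tilde r)_x$. Parts a) and b) give $N_y(r-\tilde r)\le\epsilon N_y(\tilde r)$, and thus $N_y(\tilde r)\le N_y(r)/(1-\epsilon)$. The second inequality now follows from b). For the first we may assume $r\ge0$ and use $|P_{y+\eta}r-P_yr|\le P_y|r-\tilde r|$. If $\epsilon\le1/4$, we get $\frac23N_y\le N_{y+\eta}\le\frac43N_y$, which implies the last claim.

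d) We have $\eta_h=\theta_x$ with $\theta=P_yH_h$. Put $c(t)=\frac b2\int_0^t\|h(s)\|\,ds$. Then $|H_h|\le c'$, so $|\theta|\le c$ and $\mathcal L_y(c^2-\theta^2)\ge2\nu\eta_h^2$. It follows that

$$
\nu^{-1}P_y\eta_h^2\le\frac{c^2}{2\nu^2}\le\omega^2\alpha\|h\|^2 .
$$

The second part of $N_y(\eta_h^2)$ is at most $\omega^2q(h)$ by definition. □

In these norms the Lipschitz constant of $F'$ is an absolute number.

**Lemma 4.2.** *Let $Z$ be consistent. Then $F'(Z)$ is an isomorphism, and for $\Delta_1,\Delta_2$ of finite norm*

$$
\|F'(Z)^{-1}F''[\Delta_1,\Delta_2]\|_y\le6\|\Delta_1\|_y\|\Delta_2\|_y,\qquad
\|F'(Z)^{-1}(0,g,0)\|_y\le\frac{\omega}{\sqrt\alpha}\|g\|.
$$

*Proof.* Eliminating $\eta$ and $\chi$ from (4.1) leaves the coercive form $q$. This gives invertibility.

Let $\|\Delta_i\|_y\le1$, and let $(\eta,h,\chi)$ solve (4.1) with right-hand side $F''[\Delta_1,\Delta_2]$, that is,

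$$
a(\xi)=-\int_Q(\chi_{1,x}\eta_2+\chi_{2,x}\eta_1)\xi,\qquad g=0,\qquad e=(\eta_1\eta_2)_x .
$$

Lemma 4.1 shows that $\omega^2|a(\xi)|\le2|\xi|_y$ and that $\eta=\eta_h+\tilde\eta$ with $|\tilde\eta|_y\le1$. By (4.2), $\omega^2|\int mr|\le N_y(r)$. Testing with $\xi=\eta_h$ and $h'=h$ therefore yields

$$
\omega^2q(h)=\omega^2a(\eta_h)-\omega^2\int_Qm\tilde\eta\eta_h\le3|\eta_h|_y\le3\omega\sqrt{q(h)} .
$$

Thus $\omega\sqrt\alpha\|h\|\le3$ and $|\eta|_y\le4$. Testing with $\xi=(P_yr)_x$ gives $|\chi|_y^*\le2+|\eta|_y\le6$.

For the right-hand side $(0,g,0)$ the same tests give $\eta=\eta_h$, $q(h)=\langle g,h\rangle\le\|g\|\sqrt{q(h)/\alpha}$ and $|\chi|_y^*\le|\eta_h|_y$. The second bound follows. □

### 4.2 Continuation

We follow the Newton path, see [4].

**Algorithm 1.**

a) *Let $Z^0$ be the consistent point with $u=0$. Put $n_0=\lceil136\bar\kappa\rceil$ and $\tau_i=\max\{0,1-i/n_0\}$.*

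b) *For $i=0,1,\dots$ compute $Z^{i+1}$ from the SQP system*

$$
F'(Z^i)(Z^{i+1}-Z^i)=-F(Z^i)+\tau_{i+1}F(Z^0).
$$

**Proposition 4.3.** *For every $u'\in U$ the iterates are well defined, and their controls satisfy*

$$
\|u^{n_0+j}-\mathcal T(u')\|\le4^{-2^j}R\quad\text{for }j\ge0 .
$$

*Proof.* We first consider a single step. Let $\bar Z$ be a consistent point with state $y$ and $F(\bar Z)=\tau_{i+1}F(Z^0)$. Suppose that $Z^i=\bar Z+\Delta$ with $\Delta=(\eta,h,\chi)$ and $\|\Delta\|_y\le1/12$. Since $F$ is quadratic, the equation for $\Delta^+=Z^{i+1}-\bar Z$ is

$$
F'(Z^i)\Delta^+=F'(\bar Z)\Delta^++F''[\Delta,\Delta^+]=\tfrac12F''[\Delta,\Delta].
$$

Every solution of this equation, or of its homogeneous version, has finite norm. Indeed, the first row bounds $|\langle A_{y+\eta}\xi,\chi^+\rangle|$ by a multiple of $|\xi|_y$. We can then insert $\xi=(P_{y+\eta}r)_x$ and apply Lemma 4.1 c).

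Lemma 4.2 now shows that $F'(Z^i)$ is injective. The operator $F''[\Delta,\cdot]$ is compact because $W_0\subset L^4(Q)$ is compact. Hence $F'(Z^i)$ is invertible, and

$$
\|\Delta^+\|_y\le\frac{3\|\Delta\|_y^2}{1-6\|\Delta\|_y}\le6\|\Delta\|_y^2.\tag{4.3}
$$

Next, $F(Z^0)=(0,g,0)$ with $\|g\|\le\alpha R$ by (3.3). Let $Z(\tau)$ be the consistent point whose control minimizes $\hat J^+-\langle p+\tau g,\cdot\rangle$. Then $F(Z(\tau))=\tau F(Z^0)$ and $Z(1)=Z^0$. The path is smooth, and Lemma 4.2 gives

$$
\|Z'(\tau)\|_{y(\tau)}\le\omega\sqrt\alpha R=\sqrt8\,\bar\kappa\le n_0/48 .
$$

Starting from $\tau_{i+1}$, a continuity argument with Lemma 4.1 c) shows for all $\tau\in[\tau_{i+1},\tau_i]$ that

$$
\|\cdot\|_{y(\tau_{i+1})}\le\tfrac43\|\cdot\|_{y(\tau)},\qquad\|Z(\tau)-Z(\tau_{i+1})\|_{y(\tau_{i+1})}\le\tfrac1{36}.
$$

Put $e_i=\|Z^i-Z(\tau_i)\|_{y(\tau_i)}$, so that $e_0=0$. If $e_i\le1/24$, then (4.3) applies with $\bar Z=Z(\tau_{i+1})$, because $\frac43\cdot\frac1{24}+\frac1{36}=\frac1{12}$. It gives $e_{i+1}\le1/24$. For $i\ge n_0$ it gives $6e_{i+1}\le(6e_i)^2$, so that $6e_{n_0+j}\le4^{-2^j}$. The claim follows from $\omega\sqrt\alpha\ge1/R$. □

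## 5 Global convergence theory

In this section $U$ has finite dimension. The iteration $u\mapsto\mathcal T(u)$ can stall at any stationary point, so we perturb its argument by Gaussian noise. The norm of this noise tends to infinity with $\dim U$. Nevertheless, the trace bound makes its effect on $\mathcal T$ independent of the dimension.

**Algorithm 2.**

a) *Choose an integer $K\ge1$. Put $u_0=0$ and $k=0$.*

b) *Draw an independent standard Gaussian vector $W_k$ in $U$ and set*

$$
u_k'=u_k+\frac{2^{-k}R}{2\sqrt\kappa}\,W_k .
$$

c) *Compute $\nabla\hat J^-(u_k')$ by one state solve and one adjoint solve. Let $u_{k+1}$ be the approximation to $\mathcal T(u_k')$ given by $n_0+\lceil\log_2K\rceil$ steps of Algorithm 1.*

d) *Increase $k$ by one. Return $u_K$ if $k=K$, and otherwise continue with* b).

The next lemma uses only that $\hat J^+$ is $\alpha$-strongly convex and that $\hat J^-$ is convex and $C^2$, with Hessian of trace at most $\kappa\alpha$.

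**Lemma 5.1.** *Let $u^*$ be a stationary point of $\hat J$, let $r>0$ and $\|u-u^*\|\le r$, and put $s=r/(2\sqrt\kappa)$. For a standard Gaussian vector $W$ in $U$,*

$$
\mathbb P\big(\|\mathcal T(u+sW)-u^*\|\le r/4\big)\ge\tfrac14e^{-12\kappa}\ge2^{-20\kappa}.
$$

*Proof.* Define

$$
D(h)=\hat J^-(u^*+h)-\hat J^-(u^*)-\langle\nabla\hat J^-(u^*),h\rangle .
$$

Then $D(0)=0$, $D\ge0$, $\langle\nabla D(h),h\rangle\ge0$ and $\operatorname{tr}\nabla^2D\le\kappa\alpha$. Strong convexity and $\mathcal T(u^*)=u^*$ give

$$
\|\mathcal T(u^*+h)-u^*\|\le\|\nabla D(h)\|/\alpha .
$$

Let $\gamma_a$ be the law of $a+sW$, and put $A=\{h:\|\nabla D(h)\|\le\alpha r/4\}$. It suffices to bound $\gamma_a(A)$ from below for $a=u-u^*$.

We introduce the probability measure

$$
d\pi=S^{-1}e^{-\theta D}d\gamma_0,\qquad S=\int e^{-\theta D}d\gamma_0,\qquad\theta=\frac{32\kappa}{\alpha r^2}.
$$

The derivative of $t\mapsto\mathbb ED(\sqrt t\,W)$ is $\frac12\mathbb E\operatorname{tr}\nabla^2D(\sqrt t\,W)$. Hence $\int D\,d\gamma_0\le s^2\kappa\alpha/2$, and Jensen's inequality yields $S\ge e^{-4\kappa}$.

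Integration by parts with respect to $\pi$ gives

$$
\int\Big(\theta\|\nabla D\|^2+\frac{\langle\nabla D(h),h\rangle}{s^2}\Big)d\pi=\int\operatorname{tr}\nabla^2D\,d\pi\le\kappa\alpha .
$$

Both terms on the left are nonnegative, so $\int\|\nabla D\|^2d\pi\le\alpha^2r^2/32$. By Markov's inequality $\pi(A)\ge1/2$. Since $D\ge0$, we conclude that

$$
\gamma_0(A)\ge S\,\pi(A)\ge\tfrac12e^{-4\kappa}.
$$

Finally, the Cauchy–Schwarz inequality gives

$$
\gamma_0(A)^2\le\gamma_a(A)\int\Big(\frac{d\gamma_0}{d\gamma_a}\Big)^2d\gamma_a=\gamma_a(A)\,e^{\|a\|^2/s^2}\le\gamma_a(A)\,e^{4\kappa}.
$$

This proves the first inequality. The second holds because $\kappa\ge1$. □

**Theorem 5.2.** *Let Assumption 1 hold with $\dim U<\infty$, and let all linear problems be solved exactly. Put $C=2\alpha(1+\bar\kappa)R^2$.*

a) *For every stationary point $u^*$, the output of Algorithm 2 satisfies*

$$
\mathbb P\big(\|u_K-u^*\|\le2^{-K}R\big)\ge2^{-20\kappa K}.
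$$

b) *Let $0<\varepsilon<C/4$ and $K=\lceil\log_4(C/(4\varepsilon))\rceil$. With probability at least $1/2$, the best output $u$ of*

$$
\big\lceil(C/\varepsilon)^{10\kappa}\big\rceil
$$

*independent runs satisfies $\hat J(u)\le\min_U\hat J+\varepsilon$. Each run takes $K(\lceil136\bar\kappa\rceil+\lceil\log_2K\rceil)$ SQP steps and $O(K)$ state and adjoint solves.*

c) *For every $K\ge1$, a set of stationary points with mutual distances greater than $2^{1-K}R$ has at most $2^{20\kappa K}$ elements.*

*Proof.* Put $r_k=2^{-k}R$. By Remark 3.2, $\|u_0-u^*\|\le r_0$. Suppose that $\|u_k-u^*\|\le r_k$ for some $k<K$. By Lemma 5.1, the inequality $\|\mathcal T(u_k')-u^*\|\le r_k/4$ has conditional probability at least $2^{-20\kappa}$. By Proposition 4.3,

$$
\|u_{k+1}-\mathcal T(u_k')\|\le4^{-K}R\le r_k/4 .
$$

Together these give $\|u_{k+1}-u^*\|\le r_{k+1}$, and a) follows by induction.

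For b), let $u^*$ be a global minimizer. By (3.2), $\nabla^2\hat J\le(1+\bar\kappa)\alpha I$. The event in a) therefore implies $\hat J(u_K)-\hat J(u^*)\le4^{-K}C/4\le\varepsilon$. Since $4^K\le C/\varepsilon$, its probability is at least $(\varepsilon/C)^{10\kappa}$. All runs fail with probability at most $1/e$.

In c), the events from a) that belong to different points are disjoint. □

**Remark 5.3.** None of these counts changes when $U$ is refined. If $u^\infty$ is a global minimizer over all of $L^2(0,T;U_0)$, then (3.2) gives

$$
\min_U\hat J-\hat J(u^\infty)\le\tfrac\alpha2(1+\bar\kappa)\operatorname{dist}(u^\infty,U)^2 .
$$

Hence the same number of solves, on a sufficiently fine control space, gives a $2\varepsilon$-global solution of the undiscretized problem. The required resolution may depend on $y_0$ and $f$. ♢

## 6 Lower bounds

From now on we fix

$$
\nu=\tfrac12,\quad T=2,\quad y_0=0,\quad U=L^2(0,2),\quad(Bu)(t,x)=u(t),\quad z=1_{(1,2)\times(1/4,3/4)}.\tag{6.1}
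$$

Only $\alpha$ and $f$ vary. We have $b=1$ and $H_u=(x-\frac12)u(t)$.

Any sufficiently regular $\bar y$ with zero initial and boundary values is the uncontrolled state for the forcing

$$
\bar f=\bar y_t-\tfrac12\bar y_{xx}+\bar y\bar y_x .
$$

For this forcing let $\Psi_u=\phi_0-\phi_u$, where $\phi_0$ belongs to $u=0$. By (2.3), the function $w=e^{\Psi_u}$ solves $\mathcal L_{\bar y}w=-H_uw$ with initial value $1$ and zero Neumann data. Hence

$$
\Psi_u(t,x)=\log\mathbb E\,\mathcal E_u(X),\qquad\mathcal E_u(X)=\exp\Big(-\int_0^tu(s)\big(X_s-\tfrac12\big)ds\Big),\tag{6.2}
$$

where $X$ is reflected standard Brownian motion with drift $-\bar y$, run backward from $X_t=x$. Note that $|\log\mathcal E_u|\le\|u\|$. By (3.1), the tracking term equals, up to a constant,

$$
\int_\Omega\Psi_u(2,x)\,dx+\int_1^2\Big(\Psi_u\big(t,\tfrac34\big)-\Psi_u\big(t,\tfrac14\big)\Big)dt.\tag{6.3}
$$

We choose $\bar y$ so that $X$ imitates a finite Markov chain. For the stochastic calculus used below see [8].

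### 6.1 Approximation of finite chains

A *midpoint* of a finite set is the midpoint of two neighboring elements. Fix an integer $M$. We call a point *regular* for the set if it is a midpoint or has distance at least $1/(4M)$ from all midpoints.

An *$M$-schedule* is a partition of $(0,2]$ into at most $M$ pieces $(t_{j-1},t_j]$ of length at least $1/M$, together with nonempty finite sets $\Gamma_j\subset[\frac18,\frac78]$. We require that all data are rational, that the gaps in each $\Gamma_j$ are at least $1/M$, and that all points of $\Gamma_{j+1}$ are regular for $\Gamma_j$.

A starting point $(t,x)$ is *admissible* if $t\in[t_{j-1}+1/M,t_j]$ for some $j$ and $x$ is regular for $\Gamma_j$. From such a point we run a piecewise constant path $\Xi$ backward in time. At the start, and on entering each new piece, it jumps to the nearest point of the current set. Ties are broken by independent fair coins.

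**Lemma 6.1.** *Let $M$ be sufficiently large. From an $M$-schedule one can compute, in time polynomial in $M$ and the length of its description, a state $\bar y$ such that*

$$
|\Psi_u(t,x)-\log\mathbb E\,\mathcal E_u(\Xi)|\le1/M
$$

*for all admissible $(t,x)$ and all $\|u\|\le M$. The forcing $\bar f$ is piecewise polynomial with rational data, and $\|\bar f\|_\infty\le M^{O(1)}$.*

*Proof.* Put $\epsilon=M^{-3}$, $k=M^8$ and $\varphi_j=\operatorname{dist}(\cdot,\Gamma_j)$. We first use the discontinuous function $\tilde y=k\varphi_j'$ on piece $j$ in place of $\bar y$, and smooth it at the end. Let $\sigma$ denote elapsed backward time.

*Step 1: the path follows the sets.* The integral $\mathcal B$ of $\varphi_j'(X)$ against the driving Brownian motion is again a Brownian motion. Let $E$ be the event that

$$
|\mathcal B_\sigma-\mathcal B_{\sigma'}|\le\epsilon+\tfrac k2|\sigma-\sigma'|\quad\text{for all }\sigma,\sigma'.
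$$

It occurs if $\mathcal B$ oscillates by at most $\epsilon/2$ on each cell of a grid of width $\epsilon/k$. The reflection principle thus gives $\mathbb P(E^c)=O(M^{11}e^{-M^5/32})$.

In Tanaka's formula for $\varphi_j(X)$, the local times at the midpoints and at the boundary have nonpositive coefficients. So on $E$, as long as $X$ avoids $\Gamma_j$ within piece $j$,

$$
\varphi_j(X_\sigma)\le\varphi_j(X_{\sigma'})+\epsilon-\tfrac k2(\sigma-\sigma')\qquad\text{for }\sigma\ge\sigma'.
$$

Consequently $X$ hits a point $\xi_j\in\Gamma_j$ within time $4/k$, and stays within $\epsilon$ of it for the rest of the piece. If before this hit $X$ is at distance greater than $\epsilon$ from all midpoints, then $\xi_j$ is the point nearest to that position.

By regularity, on $E$ the points $\xi_j$ form a possible path $\xi$ of the chain. Moreover, $\|X-\xi\|_{L^2}^2\le2\epsilon^2+4M/k$, and so

$$
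|\log\mathcal E_u(X)-\log\mathcal E_u(\xi)|\le2M^{-2}.
$$

*Step 2: ties are broken fairly.* Suppose that $\xi_{j+1}$ is a midpoint of $\Gamma_j$, and condition on the past up to its hitting time. During both pieces the drift is odd about $\xi_{j+1}$ on the interval of radius $1/(4M)$. By uniqueness in law, the first exit from this interval before the end of piece $j$ is equally likely to occur on either side. On $E$ the exit takes place in piece $j$ and determines $\xi_j$. The same argument applies to a starting point that is a midpoint.

Thus each conditional transition law differs from that of the chain by at most a constant times the conditional probability of $E^c$. Summing over the pieces, the laws of $\xi$ and $\Xi$ differ by $O(M\,\mathbb P(E^c))$ in total variation. As $e^{-M}\le\mathcal E_u\le e^M$, we obtain

$$
|\log\mathbb E\,\mathcal E_u(X)-\log\mathbb E\,\mathcal E_u(\Xi)|\le3M^{-2}.\tag{6.4}
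$$

*Step 3: smoothing.* Put $\epsilon'=M^{-33}$. On each piece multiply $\tilde y$ by a product of $C^1$ piecewise cubic cutoffs in $t$ and $x$, with values in $[0,1]$. They vanish near the ends of the piece, the kinks of $\varphi_j$ and $\partial\Omega$, and equal one at distance $\epsilon'$ or more from these. This defines $\bar y$, and $\bar f$ has the asserted form.

The process with drift $-\tilde y$ spends expected time $O(k\epsilon')$ within $\epsilon'$ of any given point, uniformly in its starting point. To see this, apply Itô's formula to $(x-\frac12)^2$, which bounds the expected boundary local times by $O(k)$. Then apply it to a function whose second derivative is the indicator of the neighborhood and whose first derivative is bounded by $\epsilon'$.

There are $O(M^2)$ such points. With $q=M^3$, the variable $V=\int|\bar y-\tilde y|^2(s,X_s)\,ds$ therefore satisfies

$$
3q^2\,\mathbb EV=O(q^2k^3M^2\epsilon')\le\tfrac12
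$$

for every starting point. Khas'minskii's lemma [10] states that a nonnegative additive functional with mean at most $1/2$ from every starting point has exponential moment at most $2$. Hence $\mathbb Ee^{3q^2V}\le2$.

Let $\mathcal Z$ be the Girsanov density of the law with drift $-\bar y$ relative to the law with drift $-\tilde y$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\mathcal Z^a\le\big(\mathbb Ee^{(2a^2-a)V}\big)^{1/2}\le\sqrt2\quad\text{for }|a|\le q .
$$

Apply Hölder's inequality with exponents $q/(q-1)$ and $q$ to the change of measure in each direction, and use $|\log\mathcal E_u|\le M$. It follows that the two values of $\log\mathbb E\,\mathcal E_u(X)$ differ by at most $(2M+1)/q$. Together with (6.4) this proves the lemma. □

### 6.2 Reduction from the maximum cut problem

There is a fixed $d$ such that finding a maximum cut in graphs with $n$ vertices and degree at most $d$ is NP-hard [19]. The randomized exponential time hypothesis says that, for some $c>0$, no bounded-error algorithm solves 3-SAT with $n$ variables in time $O(2^{cn})$. By the sparsification lemma [7] and the standard reductions of linear size, it excludes time $2^{o(n)}$ for this cut problem as well, for a suitable fixed $d$.

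**Theorem 6.2.** *Consider* (P) *with the data* (6.1). *Let a graph with $n$ vertices, at least one edge and degree at most $d$ be given, with $n$ sufficiently large. Put $\alpha=1/(128n)$, so that $\kappa=48n$. One can compute in polynomial time a piecewise polynomial forcing $f$, with rational data and $\|f\|_\infty\le n^{O(1)}$, such that the following holds.*

a) *From any rational piecewise polynomial control with $\hat J(u)\le\min\hat J+n^{-3}$, a maximum cut can be computed in polynomial time.*

b) *$\hat J$ has at least $2^{\kappa/48}$ local minimizers. Among them are $2^{\Omega(\kappa)}$ with mutual distances greater than $R/32$.*

*In particular, finding a control as in* a) *is NP-hard. Under the randomized exponential time hypothesis it is impossible in time $2^{o(\kappa)}$ times a polynomial in the input length.*

*Proof. Step 1: the schedule.* Number the edges $e=1,\dots,m$ and put $\delta=n^{-8}$. Divide $(0,1]$ into intervals $I_1,\dots,I_n$ of length $1/n$. Divide $(1,2]$ into intervals $I_1',\dots,I_m'$ of length $n^{-2}$, followed by a remainder $I_0'$.

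On each of these intervals the set $\Gamma$ consists of a vertex part and of edge points $a_1<b_1<\dots<a_m<b_m$ in $[\frac58,\frac78]$. Neighboring edge points have distance $\delta$, except where the table says otherwise.

| Interval | Vertex part | Edge points |
|---|---|---|
| $I_i$ | $\{\frac18,\frac38\}$ | $a_1=\frac58$, and $b_e-a_e=\delta+\frac1{8d}$ if $e$ contains vertex $i$ |
| $I_e'$ | $\{\frac14\}$ | $\frac12(a_e+b_e)=\frac34$ |
| $I_0'$ | $\{\frac14\}$ | $a_1=\frac34$ |

At each junction of two intervals we cut out $1/\delta$ short pieces of length $n^{-18}$. On these pieces the vertex part is $\{\frac14\}$, and the edge points are interpolated linearly between the adjacent configurations. Their gaps stay at least $\delta$, and they move by at most $\delta/4$ per piece. Thus a chain that sits on an edge point keeps its label.

Finally, on the last $n^{-18}$ time units before $t=2$ we take $\Gamma=\{\frac34\}$. The result is an $M$-schedule with $M=n^{18}$, and the short pieces have total length at most $\delta$. Let $\bar y$ be given by Lemma 6.1.

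*Step 2: the cost.* Put $s_i(u)=\frac18\int_{I_i}u\,dt$, and consider controls in a ball of radius $O(n)$. Ignoring the short pieces and the gaps $\delta$ changes $\log\mathcal E_u$ by $O(\sqrt\delta\|u\|)=O(n^{-3})$. Up to this error and up to terms linear in $u$, the values of $\log\mathbb E\,\mathcal E_u(\Xi)$ needed in (6.3) are as follows.

- From $(t,\frac14)$ the chain takes the values $\frac14\pm\frac18$ on the intervals $I_i$, with independent fair signs. This gives $\sum_i\log\cosh s_i$.
- From $(t,\frac34)$ with $t\in I_e'$ and $e=\{i,j\}$, it follows $a_e$ or $b_e$ with equal probability. This gives $\log\cosh\frac{s_i+s_j}{2d}$.
- From $(t,\frac34)$ with $t\in I_0'$, and from any $(2,x)$, it follows $a_1$. This gives only a linear term.

We omit the starting times in $(1,2)$ that are inadmissible or lie in short pieces. They have measure $O(\delta)$ and contribute $O(\delta n)$ to (6.3).

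The linear terms add up to $\langle c,u\rangle$. Here $c$ is a bounded piecewise linear function with rational data, which is computed from the mean paths of the chains. Set

$$
\bar u=c/\alpha,\qquad f=\bar f+B\bar u .
$$

With this forcing, the control $u$ produces the state that $u+\bar u$ produces with $\bar f$. Expanding $\frac\alpha2\|(u+\bar u)-\bar u\|^2$ cancels the linear term. Since $R=256\sqrt2\,n$ and $\|\bar u\|=O(n)$, we obtain

$$
\hat J(u)=\text{const}+\Phi(u+\bar u)+O(n^{-3})\tag{6.5}
$$

on any ball of radius $O(n)$, where

$$
\Phi(u)=\frac\alpha2\|u\|^2-\sum_i\log\cosh s_i+\frac1{n^2}\sum_{e=\{i,j\}}\log\cosh\frac{s_i+s_j}{2d}.
$$

By (3.3), $\hat J(u)\ge\hat J(0)+\frac\alpha2\|u\|^2-\alpha R\|u\|$. So all controls considered in a) satisfy $\|u\|\le3R$, and (6.5) applies to them.

*Step 3: decoding.* Let $u_\perp$ be the component of $u$ orthogonal to the indicators of the $I_i$. Then $\|u\|^2=64n\sum s_i^2+\|u_\perp\|^2$. The first two terms of $\Phi$ therefore equal

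$$
\Phi_0(u)=\sum_iV(s_i)+\frac\alpha2\|u_\perp\|^2,\qquad V(s)=\frac{s^2}4-\log\cosh s .
$$

The function $V$ has exactly two minimizers $\pm s_*$, where $s_*=2\tanh s_*\in(1.9,2)$. They are nondegenerate, and $V$ grows quadratically. Hence $V(s)\ge V(s_*)+c_0(|s|-s_*)^2$ for some $c_0>0$.

Let $N(u)$ be the number of edges left uncut by the signs of the $s_i$, where zero counts as positive. Put $c_1=\log\cosh(s_*/d)>0$. Replacing each $s_i$ by $\pm s_*$ according to its sign changes the edge term by at most $\frac12n^{-2}\sum_i\big||s_i|-s_*\big|$. Completing the square in each coordinate gives

$$
\Phi(u)\ge nV(s_*)+c_1n^{-2}N(u)-\frac{n^{-3}}{16c_0}.
$$

On the set

$$
\mathcal C=\Big\{\sum_i\pm8ns_*1_{I_i}\Big\},
$$

which realizes all cuts, we have $\Phi=nV(s_*)+c_1n^{-2}N$. By (6.5), a control as in a) thus satisfies $N(u+\bar u)\le\min N+O(1/n)$. For large $n$, the signs of the $s_i(u+\bar u)$ define a maximum cut. This proves a) and the complexity statements.

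*Step 4: local minimizers.* Points of $\mathcal C$ that differ in $l$ signs have distance $16s_*\sqrt{nl}$. The closed balls of radius $\sqrt n$ around them are therefore disjoint. Moreover,

$$
\Phi_0(u)\ge nV(s_*)+\frac{c_2}{n}\operatorname{dist}(u,\mathcal C)^2
$$

with an absolute constant $c_2>0$. On each of these balls the edge term is $O(1/n)$. After the shift by $\bar u$, the values of $\hat J$ on the boundary of each ball thus exceed the value at its center. By weak lower semicontinuity, each of the $2^n=2^{\kappa/48}$ balls contains a local minimizer in its interior.

A greedy choice gives $2^{\Omega(n)}$ sign vectors that differ pairwise in at least $n/4$ places. The corresponding minimizers have mutual distances at least $8s_*n-2\sqrt n>R/32$. □

**Remark 6.3.** The proof also applies when $U$ is the finite-dimensional span of $\bar u$ and the indicators of the $I_i$. Part b) then shows, without any complexity hypothesis, that the exponent in Theorem 5.2 c) has the right order in $\kappa$ for $K=6$. For accuracy $n^{-3}$, Theorem 5.2 b) needs $2^{O(\kappa\log\kappa)}$ linear solves on these instances. This upper bound counts exact solves, while the lower bound concerns running time. We do not know whether the factor $\log\kappa$ between the two exponents can be removed. ♢
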